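\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}[Proposition]{Lemma}
\newtheorem{Theorem}[Proposition]{Theorem}
\newtheorem{Corollary}[Proposition]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}_d}
\newcommand{\cB}{\overline{\mathbb{B}}_d}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cX}{\overline{\mathcal{X}}}
\newcommand{\F}{\mathbf{F}_{\pm}}
\newcommand{\Q}{\mathbf{Q}_{\pm}}
\newcommand{\U}{\mathrm{U}_d}
\newcommand{\PP}{\mathrm{P}}

\begin{document}

\begin{center}
{\Large A short proof of the regularity of\\[2pt]
center-outward distribution functions}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Del Barrio and Gonz\'alez-Sanz proved that, for a density locally bounded away
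from zero and infinity on a possibly non-convex support, the center-outward
distribution function is continuous inside the support and is a homeomorphism
off the median set. We derive both facts from one elementary lemma, which
compares the volumes of a sublevel set of a convex function and a sublevel set
of its conjugate. Monge--Amp\`ere theory is needed only for higher derivatives.
Their theorem also asserts that the range is the whole unit ball when the
support is convex. Wang and Li have shown that this is false in dimension
$d\ge4$. We give short proofs of that assertion for $d\le3$ and of the correct
formula for the range in every dimension.
\end{abstract}

\section{Introduction}

Ranks and quantiles on the real line come from its ordering. In $\R^d$ they can
be obtained from mass transportation instead. Following \cite{CGHH,HBCM}, one
sends a probability $\PP$ to the spherical uniform law $\U$ on the unit ball by
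the gradient of a convex function. This gradient is the center-outward
distribution function $\F$, and its inverse is the quantile function $\Q$. A
priori both are single-valued only almost everywhere. Quantile contours and
Glivenko--Cantelli theorems require their continuity.

The density of $\U$ has a pole at the origin, so Caffarelli's regularity theorem
\cite{Ca92} and its extensions \cite{CF,FJ} do not apply directly. Figalli
\cite{Fi18} treated probabilities supported on all of $\R^d$, and del Barrio,
Gonz\'alez-Sanz and Hallin \cite{BGH} considered convex supports. Del Barrio and
Gonz\'alez-Sanz \cite{BG} removed convexity, keeping only the following
hypothesis.

\medskip
\noindent\emph{Assumption \textbf{A}: $\PP$ is given by a density $p$ on
$\X:=\operatorname{int}(\operatorname{supp}\PP)$, and for each $R>0$ there are
$0<\lambda_R\le\Lambda_R<\infty$ with $\lambda_R\le p(x)\le\Lambda_R$ whenever
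$x\in\X$ and $|x|<R$.}
\medskip

\noindent
As in \cite[Section 4]{BG}, it is understood that $\PP(\X)=1$. The main result
of that paper, \cite[Theorem 2.1]{BG}, makes three assertions:
\begin{enumerate}
\item $\F$ is continuous on $\X$ and is a homeomorphism, with inverse $\Q$, off
the median set $\Q(0)$;
\item this homeomorphism is as smooth as $p$;
\item $\F(\X)$ is the open unit ball if $\X$ is convex.
\end{enumerate}

The purpose of this paper is to give a simpler proof. The first assertion, which
is the core of the theorem, will follow from three inequalities between volumes.
The second is then classical. The third cannot be proved as stated: Wang and Li
\cite[Theorem 1.4]{WL} found that it holds for $d\le3$, but that for $d\ge4$ the
median may lie on $\partial\X$, in which case a cone of ranks is missed. We prove
the third assertion in this corrected form, and we verify a counterexample to the
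original form in each dimension $d\ge4$.

Section~\ref{sec:main} states the theorem, compares our argument with earlier
ones and contains the counterexample. Section~\ref{sec:cons} records two
consequences. The proof is in Section~\ref{sec:proof}.

\subsection{Definition of the center-outward maps.}

Let $\B$ be the open unit ball, $\sigma$ the uniform probability on the unit
sphere and $\omega_d$ the area of that sphere. In polar coordinates
$\U=dr\,d\sigma(\theta)$, $0<r<1$. Its density on $\B$ is
$|u|^{1-d}/\omega_d$, and $\U(sE)=s\,\U(E)$ for $E\subset\cB$ and $0<s\le1$.

By McCann's theorem \cite{Mc}, an absolutely continuous probability is pushed to
any other probability by the gradient of a convex function, and this gradient is
almost surely unique. Let $\psi:\B\to\R$ be the convex function with $\psi(0)=0$
and $\nabla\psi\sharp\U=\PP$. Extend it to the sphere by lower semicontinuity,
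and by $+\infty$ outside $\cB$. Its conjugate $\varphi=\psi^*$ is finite and
$1$-Lipschitz, and $\nabla\varphi\sharp\PP=\U$. We set $\F=\partial\varphi$ and
$\Q=\partial\psi$, identifying a singleton with its element.

\subsection{Notation and standard facts.}

We write $|E|$ for the Lebesgue measure of a set $E$, and $c,C$ for positive
constants that may change from line to line. Bounds on densities are meant
almost everywhere. If $\X$ is convex, its normal cone at $x\in\partial\X$ is
\[
N(x)=\{u:\ \langle u,z-x\rangle\le0\text{ for all }z\in\X\}.
\]

Let $f$ and $g$ be convex functions conjugate to each other. We use the
following facts from \cite[Sections 23--25]{Ro}.
\begin{itemize}
\item[(C1)] The relations $y\in\partial f(x)$, $x\in\partial g(y)$ and
$f(x)+g(y)=\langle x,y\rangle$ are equivalent.
\item[(C2)] If $f$ is finite near $x$, then $\partial f(x)$ is nonempty and
compact, and any neighborhood of it contains $\partial f(x')$ for all $x'$ near
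$x$. The one-sided derivative of $f$ at $x$ in the direction $v$ is
$\max_{y\in\partial f(x)}\langle v,y\rangle$.
\end{itemize}
If $f,g\ge0$, then (C1) and the subgradient inequality give, for
$y\in\partial f(x)$ and all $z$,
\begin{equation}\label{eq:sub}
g(y)\le\langle x,y\rangle
\qquad\text{and}\qquad
\langle z,y\rangle\le f(x+z).
\end{equation}
Finally, if $\nabla f\sharp\mu=\nu$, then for Borel sets $E,E'$,
\begin{equation}\label{eq:mass}
\partial f(E)\subset E'\quad\Longrightarrow\quad\mu(E)\le\nu(E').
\end{equation}

\section{Continuity and range of the center-outward maps.}\label{sec:main}

\begin{Theorem}\label{thm}
Let $\PP$ satisfy Assumption \textbf{A}.
\begin{enumerate}
\item $\F$ is single-valued and continuous on $\X$, with values in $\B$, and $\Q$
is single-valued and continuous on $\F(\X)\setminus\{0\}$. They are mutually
inverse homeomorphisms between the open sets $\X\setminus\Q(0)$ and
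$\F(\X)\setminus\{0\}$.
\item If $p\in\mathcal C^{k,\alpha}_{\rm loc}(\X)$, with $k\ge0$ an integer and
$0<\alpha<1$, these homeomorphisms are diffeomorphisms of class
$\mathcal C^{k+1,\alpha}_{\rm loc}$.
\item If $\X$ is convex, then $\Q(0)$ is a single point $m\in\cX$. If $m\in\X$,
which is always the case for $d\le3$, then $\F(\X)=\B$. If $m\in\partial\X$, then
$\F(\X)=\B\setminus N(m)$.
\end{enumerate}
\end{Theorem}

The proof of the first assertion in \cite{BG} follows Caffarelli's localization
method \cite{Ca90a}, as adapted to non-convex targets by Figalli and Kim
\cite{FK}. One takes an exposed point of a contact set, tilts the supporting
plane, and normalizes the resulting sections by John's lemma. An Alexandrov
estimate for a restricted Monge--Amp\`ere measure then contradicts the comparison
principle. A second argument of this type is needed for $\Q$. The more recent
versions of the method in \cite{FJ} and \cite[Lemma 3.1]{WL} also rely on exposed
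points, tilting, normalization and the Alexandrov cone construction.

Lemma~\ref{lem:key} replaces all of these steps. At a corner of either potential
it produces a sublevel set $S$ of that potential, a sublevel set $T$ of the
conjugate, and a slice $T_\varepsilon$ of $T$ of width $O(\varepsilon)$, such that
\[
0<|S|\le C|T_\varepsilon|\le C\varepsilon|T|\le C\varepsilon|S|.
\]
Each of the three estimates comes from an inclusion of sets. The pole of $\U$ is
harmless, because two distinct parallel supporting hyperplanes cannot both pass
through it. The same lemma handles $\F$, $\Q$ and the boundary of a convex support.

Several ingredients have precedents. The closest is in \cite[Section 2]{WL},
where, to prove that the median is unique, a sublevel set is contracted towards a
segment so that its gradients fall in a slab. Inequality \eqref{eq:sub} is used
to compare sections in \cite[Proposition 2.6]{CT}, and sections are studied
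through their polar bodies in \cite{JM}. Contradictions by packing disjoint sets
appear in \cite{JS,FJ}. The use of a lower density bound near just one point of
the contact set goes back to \cite{Ca92}. Our contribution is to close the
estimate by transporting mass in both directions, which makes it unnecessary to
know the shape or the size of $S$.

For the second assertion we quote Caffarelli's interior estimates for strictly
convex solutions, as the earlier proofs do. The third assertion is due to Wang
and Li, who also obtain the sharp growth rate of $\psi$ at the origin and the
possible dimensions of $N(m)$. Our proof needs neither of these finer results. It
uses John's lemma once, to exclude a boundary median when $d\le3$.

The next proposition shows that the restriction $d\le3$ is necessary. This was
discovered in \cite{WL}, and we include an example only so that it can be checked
here.

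\begin{Proposition}\label{prop:ex}
For each $d\ge4$ there is a probability satisfying Assumption \textbf{A}, with
$\X$ convex, such that $0\notin\F(\X)$.
\end{Proposition}

\begin{proof}
Let $a=2d-2$ and $b=d-3>0$. On $H=\{x_d>0\}$ put $\phi(x)=|x|^a/x_d^{\,b}$ and
$q=|x|^2/x_d^2\ge1$, so that $\phi=|x|^{d+1}q^{b/2}$. Differentiation gives
\[
|\nabla\phi|^2=\frac{\phi^2}{|x|^2}\,(4a+b^2q),
\qquad
\det D^2\phi=d\,a^{d-1}\frac{\phi^d}{|x|^{2d}}\,(4+bq).
\]
The function $|x|^i/x_d^{\,j}$ is convex on $H$ when $i\ge j+1\ge1$. Hence $\phi$
and $|\nabla\phi|^2$ are convex, $D^2\phi$ is positive definite, and
$\X=\{x\in H:|\nabla\phi(x)|<1\}$ is open and convex.

If $u$ is not a nonpositive multiple of $e_d$, then $\langle u,\cdot\rangle-\phi$
has a positive supremum on $H$. It is attained in $H$, because
$\phi\ge|x|^{d+1}$ and $\phi$ blows up on $\partial H\setminus\{0\}$. So
$\nabla\phi$ is a diffeomorphism from $\X$ onto a subset of $\B$ of full measure.
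It pushes to $\U$ the probability on $\X$ with density
\[
p=\frac{\det D^2\phi}{\omega_d|\nabla\phi|^{d-1}}
=\frac{d\,a^{d-1}}{\omega_d}\,
\frac{q^{(d-3)/2}(4+bq)}{(4a+b^2q)^{(d-1)/2}},
\]
which is bounded away from zero and infinity for $q\ge1$. By McCann's uniqueness
and continuity, $\F=\nabla\phi$ on $\X$. This map does not vanish.
\end{proof}

\section{Consequences}\label{sec:cons}

For a convex support, the possible loss of ranks does not affect the continuity
of the quantile function. This too is part of \cite[Theorem 1.4]{WL}.

\begin{Corollary}
If Assumption \textbf{A} holds and $\X$ is convex, then $\Q$ is single-valued and
continuous on $\B$.
\end{Corollary}

\begin{proof}
By Theorem~\ref{thm}, $\Q$ is single-valued on $\F(\X)$. For any other $u\in\B$,
Lemma~\ref{lem:bdry} below gives $\Q(u)=\{m\}$. Continuity follows from (C2).
\end{proof}

Lemma~\ref{lem:key} is not tied to $\U$. For instance, it gives the homeomorphism
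in the partial regularity theorem of Figalli and Kim \cite{FK}.

\begin{Corollary}
Let $\mu,\nu$ be probabilities concentrated on open sets $X,Y$, with bounded
densities that are locally bounded away from zero on these sets. If $f$ is lower
semicontinuous and convex with $\nabla f\sharp\mu=\nu$, then $\nabla f$ is a
homeomorphism between open subsets of $X$ and $Y$ of full measure.
\end{Corollary}

\begin{proof}
By convexity, $f$ is finite on $X$ and $g=f^*$ is finite on $Y$. If $x\in X$ and
$y\in\partial f(x)\cap Y$, then Lemma~\ref{lem:key}, applied to $f$ and to $g$,
gives $\partial f(x)=\{y\}$ and $\partial g(y)=\{x\}$. The sets of such $x$ and
$y$ have full measure. Openness and continuity follow from (C2).
\end{proof}

\section{Proof of Theorem~\ref{thm}}\label{sec:proof}

\subsection{Continuity and smoothness.}

In the following lemma the set $D$ is $\R^d$, except in the application to the
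boundary of a convex support.

\begin{Lemma}\label{lem:key}
Let $f,g$ be conjugate convex functions, and let $\mu,\nu$ be absolutely
continuous probabilities with $\nabla f\sharp\mu=\nu$ and
$\nabla g\sharp\nu=\mu$. Let $y_0\in\partial f(x_0)$, with $f$ finite near $x_0$
and $g$ finite near $y_0$. Let $D\ni x_0$ be closed and convex with $\mu(D)=1$.
Assume that
\begin{itemize}
\item[(i)] the density of $\mu$ is bounded away from zero on $D$ near $x_0$, and
that of $\nu$ is bounded away from zero near $y_0$;
\item[(ii)] the density of $\mu$ is bounded near $\partial g(y_0)$, and that of
$\nu$ is bounded on compact subsets of $\R^d\setminus\{0\}$.
\end{itemize}
Then, for each $v\in D-x_0$, either $\langle v,\cdot\rangle$ is constant on
$\partial f(x_0)$ or its maximum there is $0$. In particular, if $D=\R^d$ then
$\partial f(x_0)=\{y_0\}$.
\end{Lemma}

\begin{proof}
The last claim follows by applying the first to $v$ and $-v$. Suppose that the
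first fails. Then $\langle v,\cdot\rangle$ attains its maximum over
$\partial f(x_0)$ at some $y_1$ with $\langle v,y_1\rangle\ne0$, and it takes a
smaller value at some $y_2\in\partial f(x_0)$.

Translate both variables, and subtract affine functions from $f$ and $g$, so that
$x_0=y_1=0$ and $f(0)=g(0)=0$. By (C1) and (C2),
\[
f,g\ge0,\qquad g(y_0)=g(y_2)=0,\qquad\langle v,y_2\rangle<0,\qquad
f(sv)=o(s)\ \text{ as }s\downarrow0.
\]
The one point near which the density of $\nu$ may be unbounded now lies off the
hyperplane $v^\perp$.

Fix $r,R>0$ such that $\partial f(r\cB)\subset R\cB$ and the density of $\mu$ is
bounded away from zero on $D\cap r\cB$. Given a small $\varepsilon>0$, choose
$s\in(0,1)$ with $|sv|\le r$ and $f(sv)\le t:=\varepsilon s$. Set
\[
S=\{f\le t\}\cap D\cap r\cB,\qquad T=\{g\le t\}\cap R\cB,
\]
\[
T_\varepsilon=\{y\in T:\ |\langle v,y\rangle|\le4\varepsilon\}.
\]
These sets are compact and convex, with $0,sv\in S$ and $0,y_0,y_2\in T$. Also
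$|S|>0$, since $f$ is continuous at $0$ and $D$ has nonempty interior. The
constants below do not depend on $\varepsilon$ or $s$.

\smallskip
\emph{(a) From $S$ to the slice.} Let $x\in\frac14(S+sv)$ and
$y\in\partial f(x)$. The points $x$, $2x$ and $x\pm\frac s4v$ lie in $S$. So
$|y|\le R$, and \eqref{eq:sub} gives
\[
g(y)\le\langle x,y\rangle\le f(2x)\le t,\qquad
\pm\tfrac s4\langle v,y\rangle\le f(x\pm\tfrac s4v)\le t.
\]
Thus $\partial f$ maps $\frac14(S+sv)$ into $T_\varepsilon$. For small
$\varepsilon$ the density of $\nu$ is uniformly bounded on $T_\varepsilon$, and
\eqref{eq:mass} yields $|S|\le C|T_\varepsilon|$.

\smallskip
\emph{(b) From the slice to $T$.} The sets $\frac12(T_\varepsilon+\tau y_2)$,
$0\le\tau\le1$, lie in $T$. Two of them are disjoint when their parameters differ
by more than $8\varepsilon/|\langle v,y_2\rangle|$. Hence
$|T_\varepsilon|\le C\varepsilon|T|$.

\smallskip
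\emph{(c) From $T$ back to $S$.} Let $W$ be a bounded open neighborhood of
$\partial g(y_0)$ on which the density of $\mu$ is bounded. Fix
$\eta\in(0,\frac12)$ so small that $\eta W\subset r\cB$ and that, on
$V=y_0+3\eta R\cB$, the density of $\nu$ is bounded away from zero and
$\partial g$ takes its values in $W$. Put
\[
T'=(1-2\eta)y_0+\eta T\subset V.
\]
Let $y\in T'$ and $x\in\partial g(y)\cap D$. Since $T'\subset(1-\eta)T$, we have
$(1+\eta)y\in T$. By convexity and \eqref{eq:sub}, with $f$ and $g$ exchanged,
\[
f(\eta x)\le\eta f(x)\le\langle x,\eta y\rangle\le g\big((1+\eta)y\big)\le t.
\]
Thus $\partial g(T')\cap D\subset W\cap\eta^{-1}S$. As $\mu(D)=1$,
\eqref{eq:mass} gives $\nu(T')\le\mu(W\cap\eta^{-1}S)$, and so $|T|\le C|S|$.

\smallskip
Together, (a)--(c) give $0<|S|\le C\varepsilon|S|$, which is false for small
$\varepsilon$.
\end{proof}

To apply the lemma we must know that the ranks of interior points stay off the
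sphere. The argument is a variant of the one in \cite[Lemma 2.2]{BGH}.

\begin{Lemma}\label{lem:sphere}
Under Assumption \textbf{A}, $\partial\varphi(\X)\subset\B$.
\end{Lemma}

\begin{proof}
Suppose that $x_0\in\X$, $u_0\in\partial\varphi(x_0)$ and $|u_0|=1$. Fix $r>0$
with $x_1=x_0+ru_0\in\X$. Let $|x-x_1|\le\varepsilon r$ and
$u\in\partial\varphi(x)$. From $|u|\le1$ and $\langle x-x_0,u-u_0\rangle\ge0$ we
get
\[
\tfrac12|u-u_0|^2\le\langle u_0,u_0-u\rangle\le\varepsilon|u-u_0|.
\]
Hence $|u-u_0|\le2\varepsilon$ and
$0\le\langle u_0,u_0-u\rangle\le2\varepsilon^2$. A ball of $\PP$-mass at least
$c\varepsilon^d$ is therefore mapped into a set of $\U$-mass
$O(\varepsilon^{d+1})$, contrary to \eqref{eq:mass}.
\end{proof}

\begin{proof}[Proof of assertion 1]
Let $x\in\X$ and $u\in\partial\varphi(x)$, so that $u\in\B$. Apply
Lemma~\ref{lem:key} with $(f,\mu,x_0,y_0)=(\varphi,\PP,x,u)$ and $D=\R^d$.
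Condition (i) holds because $x\in\X$ and $u\in\B$, and (ii) holds because $p$ is
bounded on bounded sets. We obtain $\partial\varphi(x)=\{u\}$.

If $u\ne0$, the density of $\U$ is bounded near $\partial\varphi(x)=\{u\}$. The
lemma then applies with $(f,\mu,x_0,y_0)=(\psi,\U,u,x)$ and gives
$\partial\psi(u)=\{x\}$.

By (C1), $u=0$ exactly when $x$ belongs to the compact set $\Q(0)$. So $\F$ and
$\Q$ are inverse bijections between the two stated sets. The continuity claims
follow from (C2). So does the openness of $\F(\X)\setminus\{0\}$, since
$\emptyset\ne\partial\psi(u')\subset\X$ for all $u'$ near a point of that set.
\end{proof}

\begin{proof}[Proof of assertion 2]
We use the classical interior estimates of \cite{Ca90b,Ca91}; see also
\cite[Chapter 4]{Fi17}. Let $w$ be strictly convex on an open ball, with
$|\partial w(E)|=\int_E\rho$ for all Borel subsets $E$, where $\rho$ is bounded
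away from zero and infinity. Then $w\in\mathcal C^{1,\gamma}_{\rm loc}$ for some
$\gamma>0$. If also $\rho\in\mathcal C^{j,\alpha}_{\rm loc}$, with $j\ge0$ and
$0<\alpha<1$, then $w\in\mathcal C^{j+2,\alpha}_{\rm loc}$.

On a ball compactly contained in $\X\setminus\Q(0)$, the map $\nabla\varphi$ is
continuous, injective and bounded away from zero. Hence $\varphi$ is strictly
convex there, and by assertion 1,
\[
|\nabla\varphi(E)|=\int_{\nabla\varphi(E)}\omega_d|u|^{d-1}\,d\U(u)=\int_E\rho,
\qquad\rho=\omega_d\,p\,|\nabla\varphi|^{d-1}.
\]
Thus $\varphi\in\mathcal C^{1,\gamma}_{\rm loc}$, so $\rho$ is locally H\"older
and $\varphi\in\mathcal C^2$. For $j=0,\dots,k$ in turn,
$\varphi\in\mathcal C^{j+1,\alpha}_{\rm loc}$ implies
$\rho\in\mathcal C^{j,\alpha}_{\rm loc}$ and hence
$\varphi\in\mathcal C^{j+2,\alpha}_{\rm loc}$. Since $\det D^2\varphi=\rho>0$,
the inverse function theorem gives $\Q$ the same regularity as $\F$.
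\end{proof}

\subsection{The range for a convex support.}

From now on Assumption \textbf{A} holds and $\X$ is convex.

\begin{Lemma}\label{lem:bdry}
We have $\partial\psi(\B)\subset\cX$. If $u\in\B$ and
$x\in\partial\psi(u)\cap\partial\X$, then
$\partial\varphi(x)\cap\B=N(x)\cap\B$. In particular $x\in\Q(0)$ and $u\in N(x)$.
\end{Lemma}

\begin{proof}
The gradient of $\psi$ lies in $\cX$ almost everywhere in $\B$, hence wherever it
exists, by (C2). Each subgradient at a point of $\B$ is in the closed convex hull
of the limits of nearby gradients \cite[Theorem 25.6]{Ro}. This proves the first
claim.

Consequently, for $w\in\B$, the set $\partial\psi(w)$ consists of the maximizers
of $\langle w,\cdot\rangle-\varphi$ over $\cX$. If $x$ is such a maximizer, it
remains one when a vector of $N(x)$ is added to $w$. That is,
\begin{equation}\label{eq:normal}
w\in\partial\varphi(x)\cap\B\quad\Longrightarrow\quad
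(w+N(x))\cap\B\subset\partial\varphi(x).
\end{equation}
Let $v\in\X-x$. Since $\X$ is open, $\langle v,\cdot\rangle<0$ on the nonempty
set $N(x)\setminus\{0\}$. By \eqref{eq:normal} with $w=u$, the function
$\langle v,\cdot\rangle$ is not constant on $\partial\varphi(x)$.
Lemma~\ref{lem:key}, with $(f,\mu,x_0,y_0)=(\varphi,\PP,x,u)$ and $D=\cX$, gives
\begin{equation}\label{eq:flat}
\max_{w\in\partial\varphi(x)}\langle v,w\rangle=0\qquad\text{for all }v\in\X-x.
\end{equation}
Hence $\partial\varphi(x)\subset N(x)$, and the maximum can only be attained at
$w=0$. Now use \eqref{eq:normal} with $w=0$.
\end{proof}

It remains to study the median set. Pick $m\in\Q(0)$ and translate $\PP$ so that
$m=0$. Then $\varphi$ and $\psi$ are nonnegative and vanish at $0$. For
$0<t\le1$ put
\[
S_t=\{x\in\cX:\ \varphi(x)\le t\}.
\]
These convex bodies are uniformly bounded, because $\varphi(x)\ge|x|/2-C$. Hence
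$c\le p\le C$ on all of them. The next proof plays a radial estimate against a
slab estimate, as in \cite[Section 2]{WL}. We replace the integral bound used
there by a recursion, which gives a power rate at once.

\begin{Lemma}\label{lem:median}
There is $\beta>0$ such that $|v|\le Ct^\beta$ for all $0<t\le1$ and $v\in S_t$.
In particular $\Q(0)=\{0\}$.
\end{Lemma}

\begin{proof}
Let $\rho_\theta(t)=\sup\{r\in[0,1):\psi(r\theta)\le t\}$ and
$M(t)=\U\{\psi\le t\}=\int\rho_\theta(t)\,d\sigma(\theta)$. By convexity,
$\rho_\theta(t)/t$ and $M(t)/t$ are nonincreasing. By \eqref{eq:sub},
$\partial\varphi$ maps $\frac12S_t$ into $\{\psi\le t\}$, and $\partial\psi$ maps
$\frac12\{\psi\le t\}$ into $S_t$. So, for some $C_0\ge1$,
\begin{equation}\label{eq:M}
\tfrac12M(t)\le\PP(S_t)\le C_0M(t).
\end{equation}

Fix $0<\delta<1/C_0$, and let $\Theta$ be the set of directions for which
$\rho_\theta((2+\delta)t)>2\rho_\theta(t)$. For $\theta\in\Theta$, the
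nondecreasing function $r\mapsto\psi(2r\theta)-2\psi(r\theta)$ is at most
$\delta t$ at $r=\rho_\theta(t)$. So, for $r\le\rho_\theta(t)$ and
$x\in\partial\psi(r\theta)$,
\[
\varphi(x)=\langle x,r\theta\rangle-\psi(r\theta)
\le\psi(2r\theta)-2\psi(r\theta)\le\delta t.
\]
Hence $\int_\Theta\rho_\theta(t)\,d\sigma\le\PP(S_{\delta t})\le C_0M(\delta t)$.
As $\rho_\theta((2+\delta)t)\le(2+\delta)\rho_\theta(t)$ in every direction, we
obtain $M((2+\delta)t)\le2M(t)+C_0\delta M(\delta t)$. Therefore
\[
\frac{M((2+\delta)t)}{(2+\delta)t}
\le\frac{2+C_0\delta^2}{2+\delta}\cdot\frac{M(\delta t)}{\delta t}.
\]
The first factor on the right is less than $1$. Iterating, we find
$\beta\in(0,\frac12)$ such that $M(t)\ge ct^{1-2\beta}$ for $0<t\le1$.

Now let $0\ne v\in S_t$. As in step (a) of Lemma~\ref{lem:key}, $\partial\varphi$
maps $\frac14(S_t+v)$ into the slab $\{|\langle v,\cdot\rangle|\le4t\}$. In polar
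coordinates one sees that $|\langle e_1,\cdot\rangle|^{\beta-1}$ is
$\U$-integrable. Thus \eqref{eq:M}, \eqref{eq:mass} and Markov's inequality give
\[
ct^{1-2\beta}\le|S_t|\le C\,\U\{|\langle v,\cdot\rangle|\le4t\}
\le C(t/|v|)^{1-\beta}.
\]
So $|v|\le Ct^\beta$. Finally, $\Q(0)\subset S_t$ for every $t$.
\end{proof}

The last lemma accounts for the threshold in the dimension. Normalizing the
sections at the median, separating long axes from short ones and summing along a
tube are devices also used in \cite[Section 3]{WL}.

\begin{Lemma}\label{lem:dim}
If $m\in\partial\X$, then $\sum_{i\ge1}i^{2-d}<\infty$, that is, $d\ge4$.
\end{Lemma}

\begin{proof}
\emph{(a) Rescaling.} Recall that $m=0$. Choose $e$ with
$\langle e,\cdot\rangle>0$ on $\X$, and let
$h(t)=\max_{S_t}\langle e,\cdot\rangle$. By Lemma~\ref{lem:median},
$h(t)/t^\beta$ is bounded. Take $t_j\le1/j$ at which this ratio is at least half
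its supremum over $(0,1/j]$. Then
\begin{equation}\label{eq:h}
h(st_j)\le2s^\beta h(t_j),\qquad0<s\le1.
\end{equation}
By John's lemma \cite[Lemma A.13]{Fi17}, there is a matrix $A_j$ such that
$\Sigma_j=A_j^{-1}S_{t_j}$ lies between concentric balls of radii $1$ and $d$.
Since $0\in\Sigma_j$, we have $\Sigma_j\subset2d\,\cB$. We may take
$A_j=O_j\operatorname{diag}(l_1,\dots,l_d)$, with $O_j$ orthogonal and
$l_1\ge\dots\ge l_d>0$ depending on $j$.

By \eqref{eq:flat}, $\varphi(sx)=o(s)$ for each $x\in\X$. So, for a fixed
$d$-simplex $\Delta\subset\X$ and any $L>0$, we have $Lt\Delta\subset S_t$ when
$t$ is small. It follows that $t_j/l_d\to0$.

Set $f_j(x)=\varphi(A_jx)/t_j$, so that $0\le f_j\le1$ on $\Sigma_j$. Let $\mu_j$
and $\nu_j$ be the images of $\PP/|\det A_j|$ and $\U/|\det A_j|$ under
$A_j^{-1}$ and $A_j^{\top}/t_j$ respectively. Then $\nabla f_j\sharp\mu_j=\nu_j$,
and the density of $\mu_j$ is between $c$ and $C$ on $\Sigma_j$. With
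\[
\|y\|_j=t_j\Big(\sum_{i=1}^d y_i^2/l_i^2\Big)^{1/2},
\]
the density of $\nu_j$ is proportional to $\|y\|_j^{1-d}$ on $\{\|y\|_j<1\}$.
This set contains any given ball when $j$ is large.

\smallskip
\emph{(b) A moment bound.} Let $Y_j$ be the set of $y$ with $\|y\|_j<1$ and
$\langle y,\cdot\rangle<1$ on $\Sigma_j$. If $A_jx\in\cX$ and $f_j(x)>1$, then
$x/f_j(x)\in\Sigma_j$ and $\langle\nabla f_j(x),x/f_j(x)\rangle\ge1$, so
$\nabla f_j(x)\notin Y_j$. Therefore
\begin{equation}\label{eq:moment}
\int_{Y_j}|y|\,d\nu_j\le C\int_{\Sigma_j}|\nabla f_j|\,dx\le C.
\end{equation}
The last step holds because $f_j$ has variation at most $2$ on each chord of
$\Sigma_j$.

\smallskip
\emph{(c) A direction in which $Y_j$ is long.} Pass to a subsequence along which
$\Sigma_j$ converges to a convex body $\Sigma\ni0$, the functions $f_j$ converge
locally uniformly in $\operatorname{int}\Sigma$ to a convex function $f$, and the
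linear forms $\langle e,A_j\,\cdot\,\rangle/h(t_j)$ converge to a form $\xi$.
This form is nonnegative on $\Sigma$ with maximum $1$. By \eqref{eq:h} and
convexity,
\[
0<\xi(x)\le2f(x)^\beta\quad\text{and}\quad f(x/2)\le f(x)/2
\qquad\text{for }x\in\operatorname{int}\Sigma.
\]
In particular $f(x/2)<f(x)$, and $f$ is not constant. Let $k$ be the largest
index such that $\partial_kf(a)\ne0$ at some point $a$ of differentiability. Then
$f$ depends only on $x_1,\dots,x_k$. Since $f(x/2)<f(x)$, the subspace
$\{x_1=\dots=x_k=0\}$ does not meet $\operatorname{int}\Sigma$. Separating the
two, we find a unit vector $n\in\R^k\times\{0\}$ with
$\langle n,\cdot\rangle\le0$ on $\Sigma$.

\smallskip
\emph{(d) Translating mass along $n$.} Subgradients of $f_j$ at points tending to
$a$ converge to $\nabla f(a)$ \cite[Theorem 24.5]{Ro}. So there is a closed ball
$K\subset\operatorname{int}\Sigma$ around $a$ such that, for large $j$, every
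$y\in\partial f_j(K)$ satisfies $|y|\le C$ and $|y_k|\ge c$. Moreover
$\nu_j(\partial f_j(K))\ge\mu_j(K)\ge c$. Multiplying $\partial f_j(K)$ by a fixed
small factor and using the homogeneity of $\nu_j$, we obtain sets $G_j$ with
\[
G_j\subset\tfrac1{4d}\B,\qquad\nu_j(G_j)\ge c,\qquad|y_k|\ge c\ \text{ on }G_j.
\]
Fix an integer $J$. The sets $G_j+in$, $1\le i\le J$, are disjoint, and by (c)
they lie in $Y_j$ for large $j$. For $y\in G_j$ we have
$\|n\|_j\le t_j/l_k\le C\|y\|_j$, so $\|y+in\|_j\le Ci\|y\|_j$. Hence
$\nu_j(G_j+in)\ge c\,i^{1-d}$. As $|y|\ge i/2$ on $G_j+in$, \eqref{eq:moment}
gives $\sum_{i\le J}i^{2-d}\le C$, with $C$ independent of $J$.
\end{proof}

\begin{proof}[Proof of assertion 3]
By Lemma~\ref{lem:median}, $\Q(0)=\{m\}$, and by Lemma~\ref{lem:dim}, $m\in\X$ if
$d\le3$. Let $u\in\B\setminus\F(\X)$ and $x\in\partial\psi(u)$. Then $x\notin\X$,
so Lemma~\ref{lem:bdry} gives $x=m\in\partial\X$ and $u\in N(m)$.

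Conversely, let $m\in\partial\X$ and $u\in N(m)\cap\B$. By Lemma~\ref{lem:bdry},
$m\in\partial\psi(u)$. If $u$ were $\F(x)$ for some $x\in\X$, then
$\partial\psi(u)$ would contain the two points $x$ and $m$. This is excluded by
assertion 1 when $u\ne0$, and by Lemma~\ref{lem:median} when $u=0$.
\end{proof}

\end{document}
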